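# RANDOMLY TIMED VISITS TO CORRECT INFORMATIVE DROPOUT WITHOUT A LONGITUDINAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** When dropout depends on a biomarker that is measured occasionally and with error, the remaining subjects misrepresent its course. Joint models remove this bias by assuming a mixed effects model. We determine when it can be removed with no model for the trajectories or the error distribution. Each subject has $N$ planned visits at i.i.d. times. Visits, mean-zero errors and censoring are independent of the marker and of dropout. Over markers with an exponential moment, and hazards that depend arbitrarily on the past and present of the marker, the law of the marker is identified if and only if $N$ is unbounded. For a bounded marker and a Cox hazard, we find the exact factorial order of the ambiguity in the mean level that a bounded number of visits leaves. Under further regularity conditions we obtain minimax bounds, matching in exponent, in terms of the tail of $N$. A sieve estimator attains the upper bound. The parametric rate holds on all these bounded classes if and only if $r^2P(N\ge r)^{1/r}\to\infty$, which includes Poisson visits with any mean. With a suitable sieve size, the estimator is then asymptotically normal if the marker is Hölder continuous in mean square. When all subjects have the same number of planned visits, the threshold for the parametric rate is $\log n/(2\log\log n)$.

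**Key words and phrases:** Identification, inverse probability weighting, joint modeling, measurement error, method of sieves, minimax rate, nonignorable missing data.

## 1. Introduction

Many clinical studies follow a biomarker until the subject dies or leaves. The marker is seen at a few visits and with error, while the risk of leaving responds to its true value at every instant. Subjects with unfavorable trajectories disappear first, so an analysis of the recorded measurements gives a biased picture of how the marker evolves.

The usual remedy is to model the two outcomes together (Wu and Carroll (1988); Wulfsohn and Tsiatis (1997)). Trajectories follow a linear mixed effects model with normal coefficients and errors, and the hazard depends on the latent trajectory. Zeng and Cai (2005) proved efficiency of the nonparametric maximum likelihood estimator in such models. Hsieh, Ding and Wang (2013) introduced a piecewise constant sieve for the baseline hazard, and named two biases that a joint model should correct. One affects the survival regression and comes from the incomplete covariate history. The other affects the longitudinal analysis and comes from informative dropout.

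How much these corrections owe to the longitudinal model is a long-standing concern (Song, Davidian and Tsiatis (2002); Hsieh, Tseng and Wang (2006)). For the first bias, Tsiatis and Davidian (2001) dispensed with the distribution of the random effects, and Cao et al. (2015) dispensed with the trajectory model at the price of a slower rate. The second bias has been harder. Selection models (Diggle and Kenward (1994)) are sensitive to distributional assumptions (Kenward (1998)), and a sensitivity analysis is often recommended instead (Scharfstein, Rotnitzky and Robins (1999)). Other approaches restrict the dynamics, to martingale random effects in Diggle, Farewell and Henderson (2007) and to Gauss-Markov processes in Aue, Hörmann and Ofner (2026). Inverse probability weighting needs no outcome model (Robins, Rotnitzky and Zhao (1995)), and an instrument extends it to nonignorable nonresponse (Wang, Shao and Kim (2014)). However, it requires the probability of staying to be a function of what is observed on those who stay. Here that probability depends on the whole latent path, which is observed for nobody.

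We show that random visit times can replace the longitudinal model, and we determine how many visits are needed. The design is the usual one for sparse functional data (Yao, Müller and Wang (2005)): a random number $N$ of i.i.d. visit times, independent of the marker. The answer is governed by the tail of $N$.

If $N$ is unbounded, the law of the marker is identified even when the hazard is an unknown functional of the marker's history. If $N\le J$ it is not, although for a bounded marker and a Cox hazard the ambiguity in the mean level decays like $1/J!$, up to an exponential factor that we determine. In that setting, and under regularity conditions, we find the minimax exponent and a necessary and sufficient condition for the $\sqrt n$ rate. A Poisson number of visits suffices, however small its mean. To our knowledge, this is the first $\sqrt n$ correction of dropout driven by a sparsely observed latent process that models neither the process nor the error distribution.

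Several ingredients are borrowed. Formula (2.7) below is the Poisson estimator of Monte Carlo integration (Wagner (1987); Beskos et al. (2006)), with visits in the role of the simulated points. The use of another measurement as an instrument follows Huang and Wang (2000) and Wang, Shao and Kim (2014). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Davezies, D'Haultfœuille and Laage (2021) used Chebyshev polynomials to bound unidentified averages in panel logit models. Our sieve adapts that of Hsieh, Ding and Wang (2013).

Section 2 describes the model and the idea behind the correction. Section 3 contains the identification results, the estimator and its asymptotic theory. Section 4 evaluates the bounds for small numbers of visits, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Motivation

The study period is $[0,1]$. The $n$ subjects are i.i.d., and we omit the subject index when possible. The marker $X$ is a jointly measurable process with square integrable paths. Its history $\bar X(t)=X1_{[0,t]}$ is regarded as an element of $L^2[0,1]$. The dropout time $T$ satisfies

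$$P(T>t\mid X)=\exp\{-H_t(X)\},\qquad H_t(X)=\int_0^t h\{s,\bar X(s)\}\,ds,\tag{2.1}$$

where $h\ge0$ is Borel and $H=H_1$ is finite almost surely. For almost every $t$, the value $X(t)$ is the limit of the averages of $X$ over $[t-1/k,t]$. Hence (2.1) includes the Cox model

$$h\{t,\bar X(t)\}=\lambda(t)\exp\{\beta X(t)\}.\tag{2.2}$$

It also includes dependence on the slope, on cumulative exposure, or on the coefficients of a polynomial trajectory.

A subject has $N$ planned visits, at times $t_1,\dots,t_N$ drawn independently from a density $g>0$. The planned measurements are

$$W_j=X(t_j)+\varepsilon_j,\tag{2.3}$$

where the errors are i.i.d. with mean zero. There is a censoring time $C$ with $P(C\ge1)>0$. We assume throughout that $(X,T)$, $C$, $N$, $(t_j)_{j\ge1}$ and $(\varepsilon_j)_{j\ge1}$ are mutually independent.

The observation $O$ consists of $V=\min(T,C,1)$, the indicator $\Delta=1\{T\le\min(C,1)\}$, and the unordered set $\{(t_j,W_j):j\le N,\ t_j\le V\}$. Nothing is recorded about visits planned after $V$. We call a subject a *completer* if $\xi=1\{T>1,\ C\ge1\}$ equals one. For a completer, $N$ is observed. Write

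$$Y(t)=1\{V\ge t\},\qquad \pi_r=P(N\ge r),\qquad (N)_r=N(N-1)\cdots(N-r+1),\qquad \nu_r=E(N)_r.$$

Our targets are the quantities one would estimate if nobody dropped out. For a kernel $\phi$ of order $d\ge1$, let

$$\theta=E\phi(t_1,W_1,\dots,t_d,W_d),\qquad \Phi(X)=E(\phi\mid X),\qquad \sigma_\phi^2=\operatorname{Var}\phi.\tag{2.4}$$

The simplest is the mean level $\mu=EW_1=\int EX(t)g(t)\,dt$.

The longitudinal parameters of the joint model are smooth functions of such targets. Suppose $X(t)=\mathbf b'\psi(t)$, where $\mathbf b$ has mean $\alpha$ and covariance $\Sigma_b$, and put $\Gamma=E\psi(t_1)\psi(t_1)'$. Then

$$\alpha=\Gamma^{-1}E\{\psi(t_1)W_1\},\qquad \Sigma_b+\alpha\alpha'=\Gamma^{-1}E\{\psi(t_1)\psi(t_2)'W_1W_2\}\Gamma^{-1}.$$

Without that model, the same formulas define projections of the mean and covariance functions.

By (2.1),

$$\theta=\frac{E(\Phi e^H\mid T>1)}{E(e^H\mid T>1)}.\tag{2.5}$$

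The obstacle is that a few noisy values of $X$ do not determine the weight $e^{H}$. Under (2.2), let $M(b)=Ee^{b\varepsilon_1}$, suppose $M(\beta)<\infty$, and define

$$\rho(t)=\frac{\lambda(t)}{M(\beta)g(t)},\qquad a(t,w)=\rho(t)e^{\beta w}.$$

Then $E\{a(t_j,W_j)\mid X\}=H(X)$, so each visit gives an unbiased estimate of the subject's cumulative hazard. Distinct visits are independent given $X$. Therefore, on $\{N\ge d+r\}$,

$$E\Big\{\phi(t_1,W_1,\dots,t_d,W_d)\prod_{j=d+1}^{d+r}a(t_j,W_j)\ \Big|\ \xi=1,N\Big\}=E(\Phi H^r\mid T>1).\tag{2.6}$$

Each additional visit thus reveals one more term of the exponential series in (2.5). If $N$ is Poisson with mean $\nu_1$, the series collapses to a product:

$$E\Big[\xi\prod_{j=1}^N\Big\{1+\frac{a(t_j,W_j)}{\nu_1}\Big\}\ \Big|\ X\Big]=P(C\ge1).\tag{2.7}$$

This weight removes the selection exactly, for every path. The baseline hazard, the visit density and the error distribution enter only through the single function $\rho$.

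## 3. Identification and the Method of Sieves

### 3.1. Identification

The first result does not assume the Cox model. The hazard $h$, the density $g$, and the laws of $X$, $N$, $C$ and the errors are all unknown.

**Theorem 1** (Identification)**.** *Consider the models of Section 2 that satisfy (2.1) and $E\exp(c\|X\|_{L^2})<\infty$ for some $c>0$. If $\pi_r>0$ for every $r$, then the law of $O$ determines the law of $X$ in $L^2[0,1]$. If $N$ is bounded, the law of $O$ does not in general determine $\mu$, even when $X$ is bounded and (2.2) holds with $\beta$ and $\lambda$ known.*

**Remark.** Molenberghs et al. (2008) showed that a nonignorable model has an ignorable counterpart with the same fit. There is no conflict, since that construction need not preserve the independence of the visit times from the marker and dropout.

### 3.2. Bias with a bounded number of visits

Assume (2.2). Fix $\beta\ne0$, an integrable $\lambda>0$, the density $g$, the law of $C$, and an error law with $M(\beta)<\infty$. Fix also a law of $N$ whose largest possible value is $J\ge1$.

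Let $w_J$ be the supremum of the difference between the values of $\mu$ under two laws of $X$ that satisfy $|X|\le1$ and give the same law of $O$. Put

$$\omega_\tau=|e^\beta-e^{-\beta}|\int_0^\tau\lambda(t)\,dt,\qquad \omega=\omega_1.$$

Thus $\omega$ is the length of the range of possible cumulative hazards.

**Theorem 2** (Irreducible bias)**.** *For every $\tau\in(0,1)$,*

$$2e^{-\omega_\tau}\frac{(\omega_\tau/4)^{J+1}}{(J+1)!}\int_\tau^1g(t)\,dt\ \le\ w_J\ \le\ 4e^{\omega}\frac{(\omega/4)^J}{J!}.\tag{3.1}$$

*Consequently $w_J>0$ for every $J$, and $(J!\,w_J)^{1/J}\to\omega/4$ as $J\to\infty$.*

### 3.3. The sieve estimator

Now assume (2.2) with all components unknown, except for a bound $\bar\beta\ge1$ on $|\beta|$. We approximate $\rho$ by step functions on $I_k=((k-1)/m,k/m]$, $k=1,\dots,m$.

Split the sample into halves, and let $\mathbb P$ denote an average over the first half. Sums over $j$ run over observed visits. A ratio with zero denominator is set to zero.

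*Step 1.* Put $\hat\nu_r=\mathbb P\{\xi(N)_r\}/\mathbb P\xi$ for $r=1,2$, and

$$D_k=\Delta1\{V\in I_k\},\qquad B_k(b)=\sum_j1\{t_j\in I_k\}e^{bW_j},\qquad \hat\rho_k(b)=\hat\nu_1\frac{\mathbb PD_k}{\mathbb PB_k(b)}.$$

*Step 2.* We choose $b$ so that the weighted visitors and the dropouts have the same recent measurements on average. For $u$ in $\mathcal U=\{(u_1,u_2):0<u_2<\min(u_1,1-u_1)\}$, let

$$Z_u=\sum_jW_j1\{u_1-u_2<t_j\le u_1\},\qquad \mathcal K_u=\{k:I_k\subset(u_1,u_1+u_2]\},$$

$$\hat\Psi(b,u)=\sum_{k\in\mathcal K_u}\Big[\hat\rho_k(b)\frac{\mathbb P\{Z_uB_k(b)\}}{\hat\nu_2}-\frac{\mathbb P(Z_uD_k)}{\hat\nu_1}\Big].\tag{3.2}$$

Let $\hat\beta$ be the smallest minimizer of $\int_{\mathcal U}\hat\Psi(b,u)^2du$ over $|b|\le\bar\beta$. Set $\hat a(t,w)=\hat\rho_k(\hat\beta)e^{\hat\beta w}$ for $t\in I_k$.

*Step 3.* In the second half, consider the $n_r$ completers with $N\ge d+r$. For each of them, let $U_r(\phi;\hat a)$ be the average of

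$$\phi(t_{j_1},W_{j_1},\dots,t_{j_d},W_{j_d})\prod_{l=d+1}^{d+r}\hat a(t_{j_l},W_{j_l})$$

over all ordered choices of $d+r$ distinct visits. Let $\bar U_r(\phi)$ be the mean of these $n_r$ values, or zero if $n_r=0$. Put

$$\hat S_1(\phi)=\sum_{r\ge0}\frac{\bar U_r(\phi)}{r!}.$$

Define $\hat S_2$ by exchanging the halves, and let $\hat S=(\hat S_1+\hat S_2)/2$. The estimator is

$$\hat\theta=\hat S(\phi)/\hat S(1),\tag{3.3}$$

where $1$ is treated as a kernel of order $d$. The series terminates by itself, and the law of $N$ is not used.

### 3.4. Convergence rate of the sieve estimator

For a constant $L\ge2$, which the estimator does not use, consider the following conditions.

**A1.** $|X(t)|\le L$ for all $t$, $|\beta|\le\bar\beta$, and $E\exp\{4(\bar\beta+1)|\varepsilon_1|\}\le L$.

**A2.** The functions $\lambda$ and $g$ take values in $[1/L,L]$, the ratio $\lambda/g$ is Lipschitz with constant $L$, and $P(C\ge1)\ge1/L$.

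**A3.** On some interval of length $1/L$, whose location is unknown, $\operatorname{Var}X(t)\ge1/L$ and $E\{X(t)-X(t')\}^2\le L|t-t'|^{1/L}$.

**A4.** $0<(EN^4)^{1/2}\le L\nu_2<\infty$.

Condition A3 serves only to estimate $\beta$. Outside that interval the paths need no regularity. Condition A4 holds for every constant $N\ge2$. It also holds, with $L$ large, for any fixed law with $\pi_2>0$ and $EN^4<\infty$.

Fix a law of $N$ that satisfies A4. It may depend on $n$. Let $\mathcal P(L)$ be the class of models that satisfy (2.2) and A1–A3. Define the minimax risk and the rate function

$$\mathcal R_n(L)=\inf_{\tilde\mu}\sup_{\mathcal P(L)}E(1\wedge|\tilde\mu-\mu|),\qquad R_n(A)=\max_{r\ge1}\frac{A^r}{r!}\min\{1,(n\pi_r)^{-1/2}\}.$$

**Theorem 3** (Minimax rate)**.** *There are constants $A\ge1$ and $K$, depending only on $L$, $\bar\beta$ and $d$, such that the following hold.*

(i) *For every model in $\mathcal P(L)$, every kernel of order $d$ with $\sigma_\phi<\infty$, and $1\le m\le\sqrt n$,*

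$$E(1\wedge|\hat\theta-\theta|)\le K(1+\sigma_\phi)\{R_n(A)+m^{-1}\}.\tag{3.4}$$

(ii) *The minimax risk satisfies*

$$K^{-1}R_n(L/4)\le\mathcal R_n(L)\le KR_n(A).\tag{3.5}$$

*The estimator (3.3) with $m=\lfloor\sqrt n\rfloor$ attains the upper bound. The lower bound holds even if there is no measurement error and only the law of $X$ is unknown.*

For any $A,A'>0$ and $\epsilon\in(0,1)$, we have $R_n(A)\le K'R_n(A')^{1-\epsilon}$, where $K'=\sup_rA^r(A')^{-r(1-\epsilon)}(r!)^{-\epsilon}$ is finite. Hence $\mathcal R_n(L)=R_n(1)^{1+o(1)}$ whenever $R_n(1)\to0$.

**Corollary 1.** (i) *Fix a law of $N$ with $\pi_2>0$ and $EN^4<\infty$. Then $\mathcal R_n(L)=O(n^{-1/2})$ for all large $L$ if and only if*

$$r^2\,P(N\ge r)^{1/r}\to\infty\quad\text{as }r\to\infty.\tag{3.6}$$

*Every Poisson or negative binomial law with positive mean satisfies (3.6).*

(ii) *If $\log\pi_r=-\{c+o(1)\}r\log r$ with $c>0$, then $\mathcal R_n(L)=n^{-\min(1/2,\,1/c)+o(1)}$ for all large $L$.*

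(iii) *Suppose every subject has $\{c+o(1)\}\log n/\log\log n$ planned visits, the same number for all. Then $\mathcal R_n(L)$ is of exact order $n^{-1/2}$ if $c>1/2$, and equals $n^{-c+o(1)}$ if $0<c\le1/2$.*

### 3.5. Asymptotic normality

**Theorem 4.** *Fix a model in $\mathcal P(L)$ with $|\beta|<\bar\beta$, and a law of $N$ that satisfies A4 and (3.6). Suppose $E\{X(t)-X(t')\}^2=O(|t-t'|^{2\gamma})$ uniformly on $[0,1]$, for some $\gamma\in(0,1]$. Let $m=\lfloor n^p\rfloor$ with $1/(2+2\gamma)<p<1/2$. Then, for every kernel with $\sigma_\phi<\infty$, there is a function $f_\phi$ with mean zero and finite variance such that*

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^nf_\phi(O_i)+o_p(1).$$

Estimators of finitely many targets are therefore jointly asymptotically normal. Under these conditions, $\alpha$ and $\Sigma_b$ are estimable at the $\sqrt n$ rate for bounded random effects of unspecified distribution. The same holds for the corresponding projections when the mixed effects model is wrong.

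### 3.6. Role of the assumptions

The parametric rate rests on random visit times, a bounded marker and the form of the hazard. None of these can simply be omitted.

**Proposition 1.** *Suppose there is no censoring or measurement error, the hazard is known, and the target is $\int_0^1EX(t)\,dt$. Risk is measured as in Section 3.4.*

(i) *Let all subjects be scheduled at the same $J\ge1$ fixed times, with hazard $e^{X(t)}$. There are two laws on paths with $|X|\le1$ and Lipschitz constant one that give the same law of the data, and whose targets differ by at least $c/J$. Here $c>0$ is an absolute constant.*

(ii) *Let the hazard be $e^{X(t)}$. Over laws for which $\sup_t|X(t)|\le1+|Z|$ with $Z$ standard normal, the minimax risk is at least $n^{-o(1)}$. This holds even if the path is observed continuously until dropout.*

(iii) *Let $N$ be Poisson and $g=1$. There is a hazard of the form (2.1), bounded on paths with $|X|\le1$, for which the minimax risk over such paths is at least of order $\log\log n/\log n$.*

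By part (i), a common schedule needs at least of order $\sqrt n$ visits for the parametric rate, even for Lipschitz paths. By Corollary 1(iii), fewer than $\log n$ random visits suffice.

### 3.7. Implementation of the method of sieves

Step 2 is a one-dimensional search. In Step 3, once the $d$ visits entering $\phi$ are chosen, the remaining sum is $r!$ times an elementary symmetric polynomial in the other values of $\hat a$. All orders come from expanding one product, so a completer costs $O(N^{d+2})$ operations. No integration over random effects is needed.

Remarks:

1. The estimator is a weighted average of observed values of $\phi$, with nonnegative weights.
2. Confidence intervals need no variance formula. Compute (3.3) on each of a fixed number $G\ge2$ of disjoint groups of equal size, and let $\hat s$ be the standard deviation of the results. By Theorem 4, $\sqrt G(\hat\theta-\theta)/\hat s$ converges to Student's $t_{G-1}$ law if $Ef_\phi^2>0$.

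## 4. Numerical Illustration

Table 1 evaluates the upper bound in (3.1) for a marker with values in $[-1,1]$. The entries are values of formulas, not simulation results.

For comparison, take constant paths $X\equiv\pm1$, with odds $e^{\omega/2}$ in favor of the riskier value. Among completers the odds are $e^{-\omega/2}$, so their unweighted mean has bias of size $2\tanh(\omega/4)$.

Table 1. Bias of the completers' mean in this example, and upper bounds on $w_J$ (rounded up).

| $\omega$ | Completers' bias | $J=3$ | $J=4$ | $J=5$ | $J=6$ |
|---|---|---|---|---|---|
| 0.5 | 0.249 | $2.2\times10^{-3}$ | $6.8\times10^{-5}$ | $1.7\times10^{-6}$ | $3.5\times10^{-8}$ |
| 1 | 0.490 | $2.9\times10^{-2}$ | $1.8\times10^{-3}$ | $8.9\times10^{-5}$ | $3.7\times10^{-6}$ |
| 2 | 0.924 | $0.62$ | $7.7\times10^{-2}$ | $7.7\times10^{-3}$ | $6.5\times10^{-4}$ |

In each row, five random visits leave an ambiguity below one percent of the uncorrected bias. Only a positive fraction of subjects needs that many visits, although the size of that fraction affects the variance.

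## 5. Discussion

In a joint model, the longitudinal component supplies the missing path so that the probability of remaining in the study can be computed. With randomly timed visits, the reciprocal of that probability can instead be estimated without bias. The coefficients of its series decay factorially, so a very thin tail of frequently measured subjects is enough. This gives a reason to randomize visit times in studies where informative dropout is expected.

The results have limits. Visits and censoring must be independent of the marker and of dropout. Model (2.1) excludes causes of dropout that predict the future of the marker but are not reflected in its history. Normal random effects with bounded basis functions are covered by Theorem 1 but not by Theorems 2–4, and Proposition 1(ii) explains why. When dropout is death, the target describes the process in the absence of death, as do the longitudinal parameters of a joint model.

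We do not claim semiparametric efficiency. Step 3 uses only completers, and using the other subjects may lower the variance. The efficiency bound and the finite-sample behavior of the estimator remain to be studied.

## Appendix

**Notation List**

- $H$: cumulative hazard over $[0,1]$; $\xi$: completer indicator; $P_X$: law of $X$.
- $\pi_r$, $\nu_r$: tail probabilities and factorial moments of $N$.
- $\mathbb P$: average over the first half of the sample.
- $|\cdot|$: Euclidean norm; $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$: norm and inner product of $L^2(\mathcal U)$. Scalars are regarded as constant functions of $u$.
- $\sup_b$: supremum over $|b|\le\bar\beta$; $\operatorname{osc}_I$: supremum minus infimum over $I$.
- $K$: a positive constant that may change from line to line. In Lemmas 2 and 3 and the proof of Theorem 3, it depends only on $L$, $\bar\beta$ and $d$.

**Proof of Theorem 1.** Completers have positive probability, and completion is independent of the planned visits. Hence the law of $O$ determines $g$ and the law of $N$.

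Suppose all $\pi_r>0$. Let $N^o$ be the number of observed visits, and put $G(V)=\int_0^Vg$. Given $(X,V,\Delta)$, the law of $N^o$ depends only on $V$, and $P(N^o\ge r\mid V)\ge\pi_rG(V)^r>0$ if $V>0$. Given also $N^o$, the observed times, taken in random order, are i.i.d. with density $g1_{[0,V]}/G(V)$.

Choose $r$ observed visits at random and label them $1,\dots,r$. If $f$ and $fg$ are bounded, then

$$G(V)^rE\Big\{\prod_{j=1}^rf(t_j)W_j\ \Big|\ V,\Delta,N^o\ge r\Big\}=E\Big\{\Big(\int_0^VXfg\Big)^r\ \Big|\ V,\Delta\Big\}.$$

The left side is determined by the law of $O$. Since $E\{\exp(c\|X\|_{L^2})\mid V,\Delta\}<\infty$ almost surely, these moments determine the conditional law of $\int_0^VXfg$. Countably many such functions $fg$ are dense in $L^2[0,1]$. The conditional characteristic functional of $\bar X(V)$ is therefore determined, and so is the law of $(V,\Delta,\bar X(V))$.

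This law determines two finite measures on $[0,1]\times L^2[0,1]$:

$$\eta_1(\mathcal A)=P\{\Delta=1,\ (V,\bar X(V))\in\mathcal A\},\qquad \eta_0(\mathcal A)=E\int_0^V1\{(t,\bar X(t))\in\mathcal A\}\,dt.$$

By (2.1) and the identity $E\{Y(t)\mid X\}=P(C\ge t)e^{-H_t}$, we have $d\eta_1=h\,d\eta_0$. Thus $h$ is determined $\eta_0$-almost everywhere, and all its versions give the same $H_V$ almost surely. For bounded measurable $F$,

$$EF(X)=E\{\xi e^HF(X)\}/E(\xi e^H),$$

and the right side is now determined. The assertion for bounded $N$ follows from Theorem 2, the case $N=0$ being trivial. ∎

The next lemma supplies the lower bounds.

**Lemma 1.** *Let $0<\tau<1$ and $r,\ell\ge1$. Consider paths indexed by $(z,\zeta)\in\{-1,1\}^\ell\times\{-1,1\}$. They equal $z_1,\dots,z_\ell$ on $\ell$ fixed disjoint subintervals of $[0,\tau]$, zero elsewhere on $[0,\tau]$, and $\zeta$ on $(\tau,1]$. Suppose that along these paths the hazard after $\tau$ does not depend on $z$.*

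*Let $f(p)$ be the mean of $e^{H_\tau}$ when the $z_i$ are independent with $P(z_i=1)=p$. Let $G_+$ and $G_-$ be probability measures on $[0,1]$ with equal moments of all orders below $r$, and suppose*

$$\kappa=\frac{\int f\,d(G_+-G_-)}{\int f\,d(G_++G_-)}\int_\tau^1g>0.$$

(a) *There are laws $P_\pm$ on these paths with $\mu(P_+)-\mu(P_-)=2\kappa$ that give the same conditional law of $O$ given $N$, on $\{N<r\}$.*

(b) *There are two laws on these paths, both with $|E\zeta|\le1/2$, such that every estimator of $\mu$ has risk at least $(\kappa/8)\min\{1,(n\pi_r)^{-1/2}\}$ under one of them.*

**Proof.** Define $Q_\pm$ as follows. Draw a fair sign $\zeta$. Draw $p$ from $G_+$ if $\pm\zeta=1$, and from $G_-$ otherwise. Then draw independent $z_i$ with $P(z_i=1)=p$.

The law of $z$ is the same under $Q_+$ and $Q_-$. Put $dP_\pm=c_0^{-1}e^{H_\tau(z)}dQ_\pm$, where the normalizing constant $c_0$ is common to both. The law of $z$ is then the same under $P_+$ and $P_-$. Also $E_{P_\pm}\zeta\int_\tau^1g=\pm\kappa$, which gives the stated difference of means.

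Condition on $N<r$, the planned times, the errors and $C$. On $\{T\le\tau\}$ the data are a function of $(z,T)$, whose law on this event is common to $P_+$ and $P_-$.

The event $\{T>\tau\}$ has probability $1/c_0$ under both laws. Given this event, $(z,\zeta)$ has law $Q_\pm$, and the conditional law of $T$ depends only on $\zeta$. The data are a function of $\zeta$, $T$ and fewer than $r$ specified coordinates of $z$. Given $\zeta$, the law of those coordinates involves only moments of $p$ of order below $r$. This proves (a).

For (b), let $P_\eta=\{(1+\eta)P_++(1-\eta)P_-\}/2$ with $\eta=\frac12\min\{1,(n\pi_r)^{-1/2}\}$, and compare it with $P_0=(P_++P_-)/2$. Both have $|E\zeta|\le1/2$, and their means differ by $\eta\kappa\le1$.

By (a), the likelihood ratio of $(O,N)$ differs from one by at most $\eta1\{N\ge r\}$. The $\chi^2$ divergence for $n$ subjects is thus at most $(1+\eta^2\pi_r)^n-1\le e^{1/4}-1$, so the total variation distance is below $1/2$. The two risks therefore sum to at least $\eta\kappa/2$. ∎

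**Proof of Theorem 2.** By symmetry, take $\beta>0$. We have $\mu=E(\Phi e^H1\{T>1\})$ with $\Phi=\int Xg$ and $|\Phi|\le1$. By (2.6), two laws that give the same law of $O$ have the same values of $E(\Phi H^r1\{T>1\})$ for $r\le J-1$.

The variable $H$ lies in a fixed interval $[H_-,H_-+\omega]$. On it, the polynomial of degree $J-1$ that interpolates the exponential function at the Chebyshev nodes has error at most $2e^{H_-+\omega}(\omega/4)^J/J!$. Since $P(T>1)\le e^{-H_-}$ under each law, the upper bound follows.

For the lower bound, let $r\ge1$, and let $p_0<\dots<p_r$ be the extremal points on $[0,1]$ of the shifted Chebyshev polynomial $\mathcal T(p)=\cos\{r\arccos(2p-1)\}$. Write the divided difference at these points as $f[p_0,\dots,p_r]=\sum_l\gamma_lf(p_l)$.

The sign of $\gamma_l$ is $(-1)^{r-l}=\mathcal T(p_l)$. Hence $\sum_l|\gamma_l|$ is the leading coefficient $2^{2r-1}$ of $\mathcal T$, while $\sum_l\gamma_l=0$. Let $G_+$ and $G_-$ be the positive and negative parts of $4^{1-r}\sum_l\gamma_l\delta_{p_l}$. They are probability measures with equal moments below order $r$. For smooth $f$ and some $p^*\in[0,1]$,

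$$\int f\,d(G_+-G_-)=4^{1-r}f^{(r)}(p^*)/r!.$$

Divide $[0,\tau]$ into $\ell=r^2$ intervals on which $\lambda$ has equal integrals. The function $f$ of Lemma 1 is then proportional to

$$f_0(p)=\{1+p(e^{\omega_\tau/\ell}-1)\}^\ell.$$

On $[0,1]$ we have $f_0\le e^{\omega_\tau}$ and $f_0^{(r)}\ge(\ell)_r(\omega_\tau/\ell)^r\ge\omega_\tau^r/2$. Therefore

$$\kappa\ge e^{-\omega_\tau}\frac{(\omega_\tau/4)^r}{r!}\int_\tau^1g.\tag{A.1}$$

Lemma 1(a) with $r=J+1$ gives the lower bound in (3.1). The limit follows by letting $J\to\infty$ and then $\tau\uparrow1$. ∎

We next study Steps 1 and 2. Define

$$X_u=\int_{u_1-u_2}^{u_1}Xg,\qquad s(t,b)=E\{Y(t)e^{bX(t)}\},\qquad s_u(t,b)=E\{X_uY(t)e^{bX(t)}\}.$$

The independence assumptions give

$$ED_k=\int_{I_k}\lambda s(\cdot,\beta),\qquad EB_k(b)=\nu_1M(b)\int_{I_k}gs(\cdot,b).$$

For $k\in\mathcal K_u$, the visits in $Z_u$ precede $I_k$, so that

$$E(Z_uD_k)=\nu_1\int_{I_k}\lambda s_u(\cdot,\beta),\qquad E\{Z_uB_k(b)\}=\nu_2M(b)\int_{I_k}gs_u(\cdot,b).$$

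The population versions of $\hat\rho_k$ and $\hat\Psi$ are thus

$$\rho_k(b)=\frac{ED_k}{M(b)\int_{I_k}gs(\cdot,b)},\qquad \Psi_m(b,u)=\sum_{k\in\mathcal K_u}\int_{I_k}\{\rho_k(b)M(b)gs_u(\cdot,b)-\lambda s_u(\cdot,\beta)\}.$$

Under A1 and A2, the quantities $E\xi$, $s$, $M$ and $mED_k$ lie in $[1/K,K]$. The functions $\rho_k$ and $\Psi_m$, and their first two derivatives in $b$, are bounded by $K$.

The number $\rho_k(\beta)$ is the mean of the Lipschitz function $\rho$ over $I_k$, with weight $gs(\cdot,\beta)$. Hence, for bounded $q$ and any index set $\mathcal K$, the sieve bias satisfies

$$\Big|\sum_{k\in\mathcal K}\int_{I_k}\{\rho_k(\beta)-\rho\}qg\Big|\le\frac K{m^2}\sum_{k=1}^m\operatorname{osc}_{I_k}\frac{q}{s(\cdot,\beta)}\le\frac{K\sup|q|}m.\tag{A.2}$$

**Lemma 2.** *Assume A1, A2, A4 and $m\le\sqrt n$. There is an event $\mathcal G$, determined by the first half of the sample, with $P(\mathcal G^c)\le K/n$. On this event $\max_k\sup_b\hat\rho_k(b)\le K$. Moreover,*

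$$E1_{\mathcal G}\sup_b|\hat\rho_k(b)-\rho_k(b)|^2\le Km/n.\tag{A.3}$$

*Let $c_k(b)$ be nonrandom with $|c_k|+|c_k'|\le K/m$. Each of*

$$\sum_kc_k(b)\{\hat\rho_k(b)-\rho_k(b)\}\qquad\text{and}\qquad\hat\Psi(b,\cdot)-\Psi_m(b,\cdot)$$

*has the form $\mathsf L(b)+\mathsf Q(b)$, where $\mathsf L(b)$ is a centered average with*

$$E\sup_b\|\mathsf L(b)\|^2+E\int_{-\bar\beta}^{\bar\beta}\|\partial_b\mathsf L(b)\|^2db\le K/n.\tag{A.4}$$

*On $\mathcal G$ we have $\sup_b\|\mathsf Q(b)\|\le\mathsf Q^*$, where $\mathsf Q^*$ does not depend on the $c_k$ and $E\mathsf Q^*\le Km/n$.*

**Proof.** Consider the vector

$$v_k(b,u)=\Big(mD_k,\ \frac{mB_k(b)}{\nu_1},\ \xi,\ \frac{\xi N}{\nu_1},\ \frac{\xi(N)_2}{\nu_2},\ \frac{mZ_uB_k(b)}{\nu_2},\ \frac{mZ_uD_k}{\nu_1}\Big).$$

Then $\hat\rho_k=F_1(\mathbb Pv_k)$ and $\hat\Psi=m^{-1}\sum_{k\in\mathcal K_u}F_2(\mathbb Pv_k)$ whenever the denominators are positive, where

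$$F_1(y)=\frac{y_1y_4}{y_2y_3},\qquad F_2(y)=\frac{y_1y_4y_6}{y_2y_5}-\frac{y_3y_7}{y_4}.$$

Replacing $\mathbb Pv_k$ by $Ev_k$ gives $\rho_k$ and $\Psi_m$.

*Moments.* Let $S=\sum_{j\le N}e^{(\bar\beta+1)|\varepsilon_j|}$, summed over all planned visits, and let $S_k$ be the part of the sum with $t_j\in I_k$. Then $N\le S$, $|Z_u|\le KS$, and $B_k+|\partial_bB_k|\le KS_k$.

Hölder's inequality gives $EN^2\le\nu_1^{2/3}(EN^4)^{1/3}$. With A4 this yields $EN^2\le L^2\nu_1^2$. Hence $ES^2\le K\nu_1^2$ and $ES^4\le K\nu_2^2$. By independence, $E(S_kS^l)\le(L/m)ES^{l+1}$ and $E(D_kS^l)\le(K/m)ES^l$.

Put $\bar v_k=\sup_{b,u}(|v_k|+|\partial_bv_k|)$ and $\mathcal E=1+S/\nu_1+S^2/\nu_2$. The preceding bounds and $S_k\le S$ give

$$E\bar v_k\le K,\qquad E\bar v_k^2\le Km,\qquad m^{-1}\sum_k\bar v_k\le K\mathcal E,\qquad E\mathcal E^2\le K.\tag{A.5}$$

Write $\tilde v_k=\mathbb Pv_k-Ev_k$. The inequality $\sup_b\|f(b)\|\le\|f(0)\|+\int\|f'(b)\|db$ now gives

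$$E\sup_b\|\tilde v_k\|^2\le Km/n.\tag{A.6}$$

*The event.* Let $\mathcal G$ be the event that, for all $k$ and $b$, the vector $\mathbb Pv_k$ lies in the convex set

$$\mathcal Y=\{y:\ 0\le y_1\le K_0,\ \ y_2\ge K_0^{-1},\ \ K_0^{-1}\le y_3,y_4,y_5\le K_0\}.$$

Here $K_0$ is a large constant, so that $Ev_k\in\mathcal Y$. By Chebyshev's inequality, the conditions on $y_3,y_4,y_5$ fail with probability at most $K/n$. By the binomial Chernoff bound, the condition on $y_1$ fails for a given $k$ with probability at most $e^{-n/(Km)}$.

For all $b$, the second coordinate of $v_k$ is at least $m\nu_1^{-1}\sum_j1\{t_j\in I_k\}e^{-\bar\beta|W_j|}$. This variable has mean at least $1/K$ and second moment at most $Km$. The average of $n'$ i.i.d. copies of a nonnegative variable $Z$ is below $EZ/2$ with probability at most $\exp\{-n'(EZ)^2/(8EZ^2)\}$, as follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So the condition on $y_2$ also fails with probability at most $e^{-n/(Km)}$. A union bound over $k$ gives $P(\mathcal G^c)\le K/n$.

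*Expansion.* On $\mathcal Y$, the function $F_1$ is bounded and Lipschitz, and (A.3) follows from (A.6). Each $F_l$ is affine in $(y_6,y_7)$, with coefficients that have bounded first and second derivatives in $(y_1,\dots,y_5)$. Since $|Ev_k|\le K$, on $\mathcal G$ we have

$$|F_l(\mathbb Pv_k)-F_l(Ev_k)-\nabla F_l(Ev_k)'\tilde v_k|\le K|\tilde v_k^\circ|\,|\tilde v_k|.$$

Here $\tilde v_k^\circ$ consists of the first five coordinates, which do not depend on $u$. We may therefore take $\mathsf Q^*=Km^{-1}\sum_k\sup_b\|\tilde v_k\|^2$.

The linear terms are the centered averages of

$$\sum_kc_k\nabla F_1(Ev_k)'v_k\qquad\text{and}\qquad m^{-1}\sum_{k\in\mathcal K_u}\nabla F_2(Ev_k)'v_k.\tag{A.7}$$

By (A.5), these variables and their derivatives in $b$ are bounded by $K\mathcal E$. This proves (A.4). ∎

For a fixed path $x$, let $\hat H(x)$ be the mean of $\hat a\{t_1,x(t_1)+\varepsilon_1\}$ with $\hat a$ held fixed. That is,

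$$\hat H(x)=\sum_k\hat\rho_k(\hat\beta)c_k(\hat\beta,x),\qquad c_k(b,x)=M(b)\int_{I_k}e^{bx(t)}g(t)\,dt.$$

**Lemma 3.** *Assume A1–A4. There is a constant $m_0$, depending only on $L$ and $\bar\beta$, such that the following hold for $m_0\le m\le\sqrt n$. First, $\|\partial_b\Psi_m(\beta,\cdot)\|\ge1/K$, and on $\mathcal G$,*

$$|\hat\beta-\beta|\le K\Big\{\sup_b\|\hat\Psi(b,\cdot)-\Psi_m(b,\cdot)\|+\|\Psi_m(\beta,\cdot)\|\Big\}.\tag{A.8}$$

*Second, on $\mathcal G$ and for all paths with $|x|\le L$,*

$$|\hat H(x)-H(x)|\le\Xi_1(x)+\Xi_2,$$

*where $E\,\Xi_1(x)^2\le K/n$, $E1_{\mathcal G}\Xi_2\le K/m$, and $\Xi_2$ does not depend on $x$.*

**Proof.** Differentiation gives

$$\partial_b\Psi_m(b,u)=\sum_{k\in\mathcal K_u}ED_k\cdot\operatorname{Cov}_{k,b}\{X_u,X(t)\}.$$

The covariance refers to the law of $(t,X)$ that is proportional to $g(t)P(C\ge t)e^{-H_t+bX(t)}dt\,dP_X$ for $t\in I_k$. The density of this law with respect to $m\,dt\,dP_X$ lies in $[1/K,K]$.

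Suppose $(u_1-u_2,u_1+u_2]$ lies in the interval of A3, and put $g_u=\int_{u_1-u_2}^{u_1}g\ge u_2/L$. Then $\operatorname{Var}_{k,b}X(t)\ge1/K$. By Jensen's inequality, $E_{k,b}\{X_u/g_u-X(t)\}^2\le Ku_2^{1/L}$. The Cauchy-Schwarz inequality gives

$$\operatorname{Cov}_{k,b}\{X_u,X(t)\}\ge g_u\{K^{-1}-Ku_2^{1/(2L)}\}.$$

Choose a sufficiently small constant $\delta<1/(4L)$. Let $u_1$ range over the middle half of the interval of A3, and let $u_2\in[\delta/2,\delta]$. For $m\ge m_0=8/\delta$, the set $\mathcal K_u$ has at least $m\delta/4$ elements. On this set of $u$, whose area is at least $1/K$, we thus have $\partial_b\Psi_m(b,u)\ge1/K$ for every $b$.

This proves the bound on the derivative, and shows that

$$\|\Psi_m(b,\cdot)-\Psi_m(\beta,\cdot)\|\ge|b-\beta|/K.$$

Since $\|\hat\Psi(\hat\beta,\cdot)\|\le\|\hat\Psi(\beta,\cdot)\|$, inequality (A.8) follows.

By (A.2) with $q=M(\beta)s_u(\cdot,\beta)$, we have $\|\Psi_m(\beta,\cdot)\|\le K/m$. As $n^{-1/2}+m/n\le2/m$, Lemma 2 gives $E1_{\mathcal G}|\hat\beta-\beta|\le K/m$.

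Finally, apply Lemma 2 with $c_k(b)=c_k(b,x)$, and (A.2) with $q=M(\beta)e^{\beta x}$. The second assertion follows with $\Xi_1(x)=\sup_b|\mathsf L(b)|$ and $\Xi_2=K(\mathsf Q^*+|\hat\beta-\beta|+m^{-1})$. ∎

**Proof of Theorem 3.** (i) The bound is trivial for $m<m_0$, so assume $m\ge m_0$. Let $\varphi$ be a kernel of order $d$, with conditional mean $\Phi_\varphi(X)$ and $|\varphi|_2^2=E\varphi^2<\infty$. Put

$$S(\varphi;\hat a)=E(\Phi_\varphi e^{\hat H}\mid T>1)=\frac{\int\Phi_\varphi e^{\hat H-H}dP_X}{P(T>1)},$$

where $\hat a$ is held fixed. On $\mathcal G$ there is a constant $A_0\ge1$ such that, for every path, the second moments of $\hat a(t_1,W_1)$ and $a(t_1,W_1)$ given that path are at most $A_0^2$. In particular $0\le\hat H\le A_0$. Lemma 3 and Fubini's theorem give

$$E1_{\mathcal G}\Big|S(\varphi;\hat a)-\frac{E\varphi}{P(T>1)}\Big|\le\frac{K|\varphi|_2}{m}.\tag{A.9}$$

Condition on the first half, and on the values of $(\xi,N)$ in the second half. As in (2.6), the $n_r$ variables $U_r(\varphi;\hat a)$ are independent, with common mean

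$$\chi_r(\hat a)=E(\Phi_\varphi\hat H^r\mid T>1).$$

By Jensen's inequality, their second moments are at most $K|\varphi|_2^2A_0^{2r}$ on $\mathcal G$. The conditional mean of $|\bar U_r-\chi_r(\hat a)|$ is thus at most $K|\varphi|_2A_0^r(1+n_r)^{-1/2}$, including when $n_r=0$.

The count $n_r$ is binomial with success probability $E\xi\cdot\pi_{d+r}$. Hence $E(1+n_r)^{-1}\le K\min\{1,(n\pi_{d+r})^{-1}\}$, and

$$E1_{\mathcal G}|\bar U_r(\varphi)-\chi_r(\hat a)|\le K|\varphi|_2A_0^r\min\{1,(n\pi_{d+r})^{-1/2}\}.\tag{A.10}$$

We have $S(\varphi;\hat a)=\sum_r\chi_r(\hat a)/r!$ and $1/r!\le d!\,2^{d+r}/(d+r)!$. Divide (A.10) by $r!$, sum over $r$, and add (A.9). With $A=4A_0$ we obtain

$$E1_{\mathcal G}\Big|\hat S_1(\varphi)-\frac{E\varphi}{P(T>1)}\Big|\le K|\varphi|_2\{R_n(A)+m^{-1}\}.\tag{A.11}$$

The same holds for $\hat S_2$, with the corresponding event.

Separating the cases $\hat S(1)\ge1/2$ and $\hat S(1)<1/2$ gives

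$$1\wedge|\hat\theta-\theta|\le2|\hat S(\phi-\theta)|+2\Big|\hat S(1)-\frac1{P(T>1)}\Big|.$$

Apply (A.11) with $\varphi=\phi-\theta$ and with $\varphi=1$. The exceptional events contribute at most $K/n$, which proves (3.4).

(ii) The upper bound follows from (i), since $\operatorname{Var}W_1\le K$ and $R_n(A)\ge n^{-1/2}$.

For the lower bound take $\beta=1$, $\lambda=L$, $g=1$, $C=1$, no errors and $\tau=1/2$. Then $\omega_\tau=L\sinh1\ge L$. For each $r$, use the construction in the proof of Theorem 2. Under both laws of Lemma 1(b), the marker is constant on $(1/2,1]$ with variance at least $3/4$. Both models therefore belong to $\mathcal P(L)$. By (A.1),

$$\mathcal R_n(L)\ge\frac{e^{-L\sinh1}}{16}\,\frac{(L/4)^r}{r!}\min\{1,(n\pi_r)^{-1/2}\}.$$

Maximizing over $r$ completes the proof. ∎

**Proof of Corollary 1.** (i) As $n\to\infty$, the quantity $\sqrt nR_n(A)$ increases to $\sup_rA^r/(r!\sqrt{\pi_r})$. By (3.5), the parametric rate holds for all large $L$ exactly when this supremum is finite for every $A$. That is equivalent to $(r!\sqrt{\pi_r})^{1/r}\to\infty$, which is (3.6) by Stirling's formula. For the Poisson and negative binomial laws, $\pi_r\ge c^r/r!$ for some $c>0$.

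(ii) Put $x=r\log r$. For any $\epsilon>0$, the logarithm of the $r$th term of $R_n(A)$ is within $\epsilon x+K_\epsilon$ of

$$\min\{-x,\ (c/2-1)x-\tfrac12\log n\}.$$

The maximum of this function over $x\ge0$ is $-\min(1/2,1/c)\log n$, attained at $x=0$ or $x=c^{-1}\log n$. Adding $\pm\epsilon x$ changes the maximum by $O(\epsilon\log n)$. The result follows because the ratio of consecutive values of $r\log r$ tends to one.

(iii) Let $J$ be the number of visits. For large $n$, the quantity $R_n(A)$ is of exact order $n^{-1/2}+A^{J+1}/(J+1)!$. The second term equals $n^{-c+o(1)}$. ∎

**Proof of Theorem 4.** Let $\varphi=\phi-\theta$. Constants may now depend on the model and on $\phi$. By (A.11), $\hat S(1)\to1/P(T>1)$ in probability. It remains to expand $\hat S(\varphi)$.

*Sieve bias.* The function $s_u(\cdot,\beta)/s(\cdot,\beta)$ is Hölder continuous of order $\gamma$, uniformly in $u$, because the censoring probability cancels. For $q(t)=E\{\Phi_\varphi e^{\beta X(t)}\}$, the ratio $q/s(\cdot,\beta)$ is the product of such a Hölder function and the bounded monotone function $1/P(C\ge t)$.

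In both cases the oscillations in (A.2) sum to $O(m^{1-\gamma})$. Put $\bar c_k(b)=\int\Phi_\varphi(x)c_k(b,x)\,dP_X(x)$. Then

$$\|\Psi_m(\beta,\cdot)\|+\Big|\sum_k\rho_k(\beta)\bar c_k(\beta)-\int\Phi_\varphi H\,dP_X\Big|=O(m^{-1-\gamma})=o(n^{-1/2}).\tag{A.12}$$

Also $\mathsf Q^*=O_p(m/n)=o_p(n^{-1/2})$.

*Expansion of $\hat\beta$.* By (A.8), $\hat\beta-\beta=O_p(n^{-1/2})$. By (A.4) and the Cauchy-Schwarz inequality, either linear term in Lemma 2 satisfies

$$\|\mathsf L(b)-\mathsf L(\beta)\|\le|b-\beta|^{1/2}O_p(n^{-1/2})$$

uniformly in $b$. Write $\mathsf L_\Psi$ for the linear term of $\hat\Psi$, and $\dot\Psi_m=\partial_b\Psi_m(\beta,\cdot)$. For any $b=\beta+O_p(n^{-1/2})$,

$$\hat\Psi(b,\cdot)=\mathsf L_\Psi(\beta)+(b-\beta)\dot\Psi_m+o_p(n^{-1/2})\quad\text{in }L^2(\mathcal U).$$

The norm of the first two terms together is minimized at

$$\beta^*=\beta-\langle\dot\Psi_m,\mathsf L_\Psi(\beta)\rangle/\|\dot\Psi_m\|^2.$$

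This value lies in $[-\bar\beta,\bar\beta]$ with probability tending to one. The inequality $\|\hat\Psi(\hat\beta,\cdot)\|\le\|\hat\Psi(\beta^*,\cdot)\|$ and Pythagoras' theorem give $\hat\beta=\beta^*+o_p(n^{-1/2})$.

*Contribution of the first half.* By Lemma 3 and $p>1/4$,

$$\int|\Phi_\varphi|(\hat H-H)^2dP_X=O_p(n^{-1}+m^{-2})=o_p(n^{-1/2}).$$

Expand the exponential in $S(\varphi;\hat a)$ and use $E\varphi=0$. Then apply (A.12), and Lemma 2 with $c_k=\bar c_k$. Writing $\mathsf L_c$ for the resulting linear term, we get

$$P(T>1)S(\varphi;\hat a)=\mathsf L_c(\beta)+(\beta^*-\beta)\sum_k(\rho_k\bar c_k)'(\beta)+o_p(n^{-1/2}).$$

Thus $S(\varphi;\hat a)=(\mathbb P-E)f_{1,m}+o_p(n^{-1/2})$, where $f_{1,m}$ is formed from (A.7) and $|f_{1,m}|\le K\mathcal E$.

For fixed $u$, regard the coefficients of $v_k/m$ in (A.7) as step functions of time. They are bounded, and are continuous functions of averages of fixed bounded functions over $I_k$. By Lebesgue's differentiation theorem they converge almost everywhere. The same argument shows that $\dot\Psi_m$ and $\sum_k(\rho_k\bar c_k)'(\beta)$ converge, and Lemma 3 keeps $\|\dot\Psi_m\|$ away from zero.

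In $f_{1,m}$, these step functions are either integrated or evaluated at dropout and visit times, which have densities. By dominated convergence, $f_{1,m}-Ef_{1,m}$ tends in $L^2$ to some $f_1$ with mean zero. Hence

$$S(\varphi;\hat a)=\mathbb Pf_1+o_p(n^{-1/2}).\tag{A.13}$$

*Contribution of the second half.* By (3.6), $\sum_rA_0^r/(r!\sqrt{\pi_{d+r}})<\infty$. The series

$$f_2=\sum_{r\ge0}\frac{\xi1\{N\ge d+r\}}{r!\,E\xi\ \pi_{d+r}}\{U_r(\varphi;a)-\chi_r(a)\}$$

therefore converges in $L^2$, and has mean zero.

By (A.3), the Lipschitz property of $\rho$ and the consistency of $\hat\beta$, the second moment of $(\hat a-a)(t_1,W_1)$ given the path tends to zero in probability, uniformly over paths. Telescoping the product shows that, for fixed $r$, the second moment of $U_r(\varphi;\hat a)-U_r(\varphi;a)$ given the first half also tends to zero in probability.

Combined with the law of large numbers for $n_r$, this shows that $\{\bar U_r-\chi_r(\hat a)\}/r!$ equals the second-half average of the $r$th term of $f_2$, up to $o_p(n^{-1/2})$. By (A.10), the terms with $r>r_0$ have total $L^1$ norm on $\mathcal G$ at most

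$$Kn^{-1/2}\sum_{r>r_0}\frac{A_0^r}{r!\sqrt{\pi_{d+r}}}.$$

Letting $r_0\to\infty$, we find that $\hat S_1(\varphi)-S(\varphi;\hat a)$ equals the second-half average of $f_2$, up to $o_p(n^{-1/2})$.

Combine this with (A.13), exchange the halves, and divide by $\hat S(1)$. The theorem follows with $f_\phi=P(T>1)(f_1+f_2)$. ∎

**Proof of Proposition 1.** (i) For $t\le1/2$, let $x(t)$ be the distance from $t$ to the set formed by $0$, $1/2$ and the scheduled times. Then

$$\omega'=\int_0^{1/2}(e^{x}-1)\ge\int_0^{1/2}x\ge\frac1{16(J+1)}.$$

Let $z\in\{0,1\}$ have odds $e^{\omega'}$ of being one. Put $X(t)=zx(t)$ for $t\le1/2$, and $X(t)=\pm(2z-1)(t-1/2)$ afterwards.

Measurements before time $1/2$ are zero, and the law of dropout before that time does not depend on the sign. Among subjects with $T>1/2$, the variable $2z-1$ is a fair sign. So both choices of sign give the same law of the data, while the targets differ by $\tanh(\omega'/2)/4$.

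(ii) Compare $X(t)=Z$ with $X(t)=Z+1\{Z>\log(4\log n),\ t>1/2\}$. A subject on whom these differ survives to time $1/2$ with probability at most $n^{-2}$. The laws of the two samples are therefore within $1/n$ in total variation. The targets differ by $P\{Z>\log(4\log n)\}/2=n^{-o(1)}$.

(iii) Let the hazard be $3\log(2+|3\int_0^{1/3}X|)$ on $(1/3,2/3]$, and one elsewhere. Apply Lemma 1 with $\tau=2/3$ and $\ell$ equal intervals that partition $[0,1/3]$. As $\ell\to\infty$, the function $f(p)$ converges uniformly to $e^{1/3}(2+|2p-1|)$.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best approximation of $|x|$ on $[-1,1]$ by polynomials of degree $r$ has error of exact order $1/r$. They give probability measures $G_\pm$ on $[0,1]$ with equal moments below order $r$ and $\int|2p-1|\,d(G_+-G_-)\ge c/r$, for an absolute constant $c>0$. Thus $\kappa\ge c'/r$ for large $\ell$.

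For Poisson $N$, there is $r=O(\log n/\log\log n)$ with $n\pi_r\le1$. Lemma 1(b) completes the proof. ∎
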